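\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\stir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Convergent expansions and error bounds for the asymptotic inversion of the Student's $t$, $\chi^2$ and $F$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantiles of the Student's $t$, $\chi^2$ and $F$ distributions are often computed with Temme's uniform asymptotic inversion. This is a formal series in $1/n$, where $n$ is the (smaller) number of degrees of freedom. In this paper we prove that the series, written for a logarithmic form of the quantile, is Borel summable to the exact value for every probability $p$ and every $n\ge1$. For Student's distribution $n>0$ is enough. The series diverges when $p\ne\frac12$. A suitable truncation has error at most $C_\omega e^{-\omega n}$ for $n\ge1$ and any $\omega<\pi$, where $C_\omega$ (which we do not compute) depends neither on $p$ nor on the second number of degrees of freedom. An explicit rearrangement into a factorial series converges uniformly in $p$. An important ingredient is a univalence theorem for the inverse incomplete beta function with complex parameters. It also gives explicit error bounds for the tail series of Student's quantile, and a convergent form of Fisher's expansion.
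\end{abstract}

\section{Introduction}\label{sec:int}

The percentage points of the $t$, $\chi^2$ and $F$ distributions are inverses of incomplete beta and gamma functions. For large parameters, a standard way of computing them is the asymptotic inversion method of Temme \cite{T92a,T92b}, \cite[Chapter~42]{T15}: one inverts a complementary error function and then adds corrections in powers of $1/n$. Gil, Segura and Temme have applied the method to the beta distribution \cite{GST17} and to Student's distribution \cite{GST20}, where it is combined with separate series for the centre and for the tails. Its accuracy is assessed by numerical tests, and already in \cite{T92a} it was found to work for parameters that are not large at all.

In this paper we determine how accurate the expansion is, and we show that its coefficients give the exact quantile even for one degree of freedom.

For the uniform expansion of the incomplete gamma function itself, error bounds and the behaviour of the late coefficients are known; see \cite{T79,OD98} and the overview in \cite{NOD19}. For the inverse problem there are uniform first-order inequalities \cite{W59}, and complete Poincar\'e expansions of gamma quantiles for $p$ away from $0$ and $1$ \cite{NOD19,P23}. Power series for quantiles are considered in \cite{H70,SS08}, and exact contour integrals involving the distribution function in \cite{S26}. We have not found in the literature a remainder estimate for Temme's inversion that is uniform in the order, or a proof of its summability.

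We treat the three distributions together, with the following notation.

\begin{description}
\item[a) Cumulative distribution function.] For $n>0$ and $0\le\mu\le\frac12$ let
\begin{equation}\label{eq:P}
P_n(y)=\frac{\int_{-\infty}^y e^{-nV(s)}\,ds}{\int_{-\infty}^\infty e^{-nV(s)}\,ds},\qquad
V(y)=\frac{\ln(1-\mu+\mu e^y)}{2\mu}-\frac y2,
\end{equation}
with $V(y)=\frac12(e^y-1-y)$ when $\mu=0$. For $\mu>0$ this is an incomplete beta function:
\begin{equation}\label{eq:I}
P_n(y)=I_{\mu\lambda}(a,b),\qquad a=\frac n2,\quad b=\frac{1-\mu}{\mu}\,a,\quad \lambda=\frac{e^y}{1-\mu+\mu e^y}.
\end{equation}
Thus $e^y$ has the $F$ distribution with $n$ and $m=2b\ge n$ degrees of freedom, and $\mu=n/(n+m)$. The case $m<n$ follows by taking reciprocals. For $\mu=0$, $ne^y$ has the $\chi^2_n$ distribution. For $\mu=\frac12$, $x=\sqrt n\sinh\frac12y$ has Student's distribution with $n$ degrees of freedom.

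\item[b) Standard form.] Define $y=Y(\xi)$ by $V(y)=\frac12\xi^2$, $\sign\xi=\sign y$, and put $g=Y'/Y'(0)$, where $Y'(0)=\sqrt{2/(1-\mu)}$. Then
\begin{equation}\label{eq:std}
P_n(y)=\frac1{\beta(n)}\sqrt{\frac n{2\pi}}\int_{-\infty}^{\xi}e^{-\frac12nu^2}g(u)\,du,\qquad
\beta(n)=\frac{\Gamma^*(a)\Gamma^*(b)}{\Gamma^*(a+b)},
\end{equation}
where $\Gamma^*(a)=\sqrt{a/(2\pi)}\,e^aa^{-a}\Gamma(a)$, and $\beta(n)=\Gamma^*(a)$ if $\mu=0$. For Student's distribution $\xi^2=\ln(1+x^2/n)$ and $g(u)^2=u^2/(1-e^{-u^2})$, as in \cite{GST20}.

\item[c) Asymptotic inversion.] The equation to be solved is
\begin{equation}\label{eq:inv}
P_n(y)=p=\tfrac12\erfc\left(-\xi_0\sqrt{n/2}\right),\qquad 0<p<1.
\end{equation}
We regard $y$ and $\xi$ as functions of $n$ and $\xi_0$. Differentiation gives
\begin{equation}\label{eq:ode}
g(\xi)\frac{d\xi}{d\xi_0}=\beta(n)e^{\frac12n(\xi^2-\xi_0^2)},
\end{equation}
which determines recursively the coefficients of the formal expansions
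\begin{equation}\label{eq:ser}
\xi\sim\sum_{k=0}^\infty\frac{\xi_k}{n^k},\qquad y=Y(\xi)\sim\sum_{k=0}^\infty\frac{y_k}{n^k}.
\end{equation}
They depend only on $\xi_0$ and $\mu$. The first ones are $\xi_1=\xi_0^{-1}\ln g(\xi_0)$, $y_0=Y(\xi_0)$ and $y_1=Y'(\xi_0)\xi_1$.

\item[d) Rearranged coefficients.] With the unsigned Stirling numbers of the first kind we put
\begin{equation}\label{eq:dk}
d_k=\sum_{j=0}^k\stir kj\,y_{j+1}.
\end{equation}
Thus $d_0=y_1$, $d_1=y_2$, $d_2=y_2+y_3$ and $d_3=2y_2+3y_3+y_4$.
\end{description}

Our main result is the following. For the $\chi^2$ and $F$ distributions, a small absolute error in $y$ is a small relative error in the quantile.

\begin{theorem}\label{th:main}
Let $0<\omega<\pi$. There are constants $\sigma\in(0,1)$ and $C$, depending only on $\omega$, such that the following statements hold for $0\le\mu\le\frac12$, $\xi_0\in\mathbb R$ and $n>\sigma$. In particular they hold for all $n\ge1$ and $0<p<1$.
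\begin{enumerate}
\item[(i)] The series $\hat r(t)=\sum_{k\ge2}y_kt^{k-1}/(k-1)!$ converges for $|t|<\pi$ and continues analytically along the positive axis. The solution of \eqref{eq:inv} is
\begin{equation}\label{eq:borel}
y=y_0+\frac{y_1}n+\int_0^\infty e^{-nt}\hat r(t)\,dt.
\end{equation}
\item[(ii)] For every $N\ge1$,
\begin{equation}\label{eq:err}
\left|y-\sum_{k=0}^{N}\frac{y_k}{n^k}\right|\le\frac{C}{n-\sigma}\,\frac{N!}{(\omega n)^N}.
\end{equation}
\item[(iii)] For every $N\ge1$,
\begin{equation}\label{eq:fac}
\left|y-y_0-\sum_{k=0}^{N}\frac{d_k}{n(n+1)\cdots(n+k)}\right|\le\frac{C\,\Gamma(n)}{n-\sigma}\,\frac1{N^{n-\sigma}}.
\end{equation}
\end{enumerate}
For Student's distribution $(\mu=\frac12)$, $\sigma$ may be any number in $(0,1)$, with $C$ depending also on $\sigma$. In this case the same statements hold with $\xi,\xi_k$ in place of $y,y_k$.
\end{theorem}

For $n\ge1$ and $N=\lceil\omega n\rceil$, the bound \eqref{eq:err} is $\bigO(e^{-\omega n})$. The factorial series in \eqref{eq:fac} converges uniformly for $0<p<1$. The next result shows that the original series diverges, and that \eqref{eq:err} is false for $\omega>\pi$.

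\begin{theorem}\label{th:div}
For $0\le\mu\le\frac12$ and real $\xi_0\ne0$,
\[
\limsup_{k\to\infty}|y_k/k!|^{1/k}=\limsup_{k\to\infty}|\xi_k/k!|^{1/k}=1/\pi .
\]
\end{theorem}

In \S\ref{sec:large} we prove summability for sufficiently large $n$, with the usual convolution methods of Borel summation \cite{C08,Sa14}. To reach small $n$ we have to exclude complex singularities of the quantile in a whole half-plane of $n$, where no small parameter is available. This is done in \S\ref{sec:all} by means of the tail series of \cite[\S3.3]{GST20}, which turns out to define a univalent function even for complex parameters.

\section{Asymptotic inversion for large values of $n$}\label{sec:large}

Unless otherwise stated, constants and $\bigO$-terms are independent of $\xi_0$ and $\mu$. We write $v=\frac12\xi^2$ and $v_0=\frac12\xi_0^2$.

\subsection{The transformation in the complex plane}

Let $y_\pm(v)=Y(\pm\sqrt{2v})$ and, for either sign, $h=\pm y_\pm'$. Then $g(\pm\sqrt{2v})=\sqrt{2v}\,h(v)/Y'(0)$.

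\begin{lemma}\label{le:Y}
The function $Y$ is holomorphic in $U=\{u:|\Im u^2|<2\pi\}$ and depends continuously on $\mu\in[0,\frac12]$, locally uniformly in $U$. The functions $y_\pm$ are holomorphic for $\Re v>0$, and $h\ne0$ there. In $S=\{v:\Re v\ge2,\ |\Im v|\le\frac18\Re v\}$ we have
\begin{equation}\label{eq:h}
|h(v)|\le8,\qquad |h'(v)/h(v)|\le 8/\Re v .
\end{equation}
\end{lemma}

\begin{proof}
In the variable $\lambda$ of \eqref{eq:I},
\[
y=\ln\frac{(1-\mu)\lambda}{1-\mu\lambda},\qquad V'(y)=\frac{\lambda-1}2,\qquad
\frac{dV}{d\lambda}=\frac{\lambda-1}{2\lambda(1-\mu\lambda)}.
\]
Hence $v=V$ is the Schwarz--Christoffel map of $\Im\lambda>0$ onto the strip $-\frac12\pi<\Im v<\frac12\pi(1-\mu)/\mu$, slit along $[0,\infty)$. For $\mu=0$ the strip is a half-plane.

Reflection in the edges of the strip, and then in the real $u$-axis, continues $\lambda$ to $U$ as a function of $u=\sqrt{2v}$. Repeated reflection of the half-strip on either side of the slit continues each branch of $\lambda(v)$ to $\Re v>0$. The values $0$, $1/\mu$ and $\infty$ are never taken, and $\lambda=1$ only at $u=0$. This gives the holomorphy, and $h=\pm2/(\lambda-1)\ne0$. Continuity in $\mu$ is clear for real $u$. It extends to $U\setminus\{0\}$ by the theorems of Montel and Vitali applied to $\lambda$, and to $U$ by the maximum principle applied to $Y'=2u/(\lambda-1)$.

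For the lower sign put $k=\lambda/(1-\lambda)$ and $(\nu,c,c')=(1,2,1-\mu)$. For the upper sign put $k=(1-\mu\lambda)/(\lambda-1)$ and $(\nu,c,c')=(\mu,2/(1-\mu),1)$. In both cases $2\le c\le4$ and
\[
h=c(k+\nu),\qquad \frac{dk}{dv}=-hk(1+c'k),\qquad \frac{h'}h=-ck(1+c'k).
\]
For $v>0$ we have $k>0$ and $k'\le-2k(k+\nu)$. Therefore
\[
k(v)\le k^*(v)=\frac{\nu}{e^{2\nu v}-1}\le\frac1{2v},
\]
with $k^*=1/(2v)$ if $\nu=0$. For complex $v$ we have $|k'|\le8|k|(|k|+\nu)$ as long as $|k|\le1$. Comparison along vertical lines gives $|k(v+is)|\le k^*(v-4|s|)$ when $v-4|s|\ge1$. Thus $|k|\le1/\Re v$ in $S$, and \eqref{eq:h} follows.
\end{proof}

In particular, $\ln g(\xi_0)=\bigO(\ln v_0)$ for $v_0\ge2$.

Let $\Omega(\omega,\theta)$ be the set of points at distance less than $\omega$ from the sector $|\arg t|\le\theta$. It is convex and is mapped into itself by positive translations. Given $\omega<\pi$, we fix $\omega<\omega_1<\omega_2<\pi$. We then fix $\theta>0$ so small that $\Omega(\omega_2,\theta)$ lies in the union of $S$ and a compact subset of the strip $|\Im t|<\pi$. We write
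\[
g(u)=g_e(\tfrac12u^2)+u\,g_o(\tfrac12u^2).
\]
By Lemma~\ref{le:Y}, $g_e(t)$ and $g_o(t)$ are holomorphic and $\bigO(1+|t|)$ in $\Omega(\omega_2,\theta)$. By Cauchy's inequalities, their derivatives satisfy the same estimate in $\Omega(\omega',\theta)$ for any $\omega'<\omega_2$.

\subsection{Operations with Borel summable series}\label{sec:alg}

Let $\Omega$ be a convex domain containing $0$, and let $\Lambda\ge2$. For a formal series $\phi=\sum_{k\ge0}\phi_kn^{-k}$ put $\hat\phi(t)=\sum_{k\ge1}\phi_kt^{k-1}/(k-1)!$. We denote by $\cA$ the set of series for which $\hat\phi$ extends holomorphically to $\Omega$ and
\[
\|\phi\|=|\phi_0|+\sup_\alpha\int_{\Omega\cap e^{i\alpha}\mathbb R_+}|\hat\phi(t)|e^{-\Lambda|t|}\,|dt|<\infty .
\]
If the disc of radius $\epsilon$ about $t$ lies in $\Omega$, the mean value property gives
\begin{equation}\label{eq:point}
|\hat\phi(t)|\le2\epsilon^{-2}(|t|+\epsilon)e^{\Lambda(|t|+\epsilon)}\|\phi\|.
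\end{equation}
It follows that $\cA$ is complete. Products of series correspond to convolutions along rays, so $\cA$ is a Banach algebra. The norm does not increase with $\Lambda$, and $\|1/n\|\le1/\Lambda$.

We write $\cL H$ for the series with $\phi_0=H(0)$ and $\hat\phi=H'$. Then
\begin{equation}\label{eq:LH}
|H'(t)|\le Ae^{|t|}\ \text{ in }\Omega\quad\Longrightarrow\quad\|\cL H-H(0)\|\le A/(\Lambda-1).
\end{equation}

Except in \S\ref{sec:div} we take $\Omega=\Omega(\omega_1,\theta)$. For $n\ge\Lambda$ each $\phi\in\cA$ then has the value
\[
\phi(n)=\phi_0+\int_0^\infty e^{-nt}\hat\phi(t)\,dt .
\]
Taking the value is a continuous homomorphism, and $\phi$ is the asymptotic expansion of $\phi(n)$. For $H$ as in \eqref{eq:LH}, the value of $\cL H$ is $n\int_0^\infty e^{-nt}H(t)\,dt$.

Let $G$ be a holomorphic $\cA$-valued function with $\|G(z)\|\le A$ for $|z|<\rho$. Its Taylor coefficients satisfy $\|G_j\|\le A\rho^{-j}$. Hence $G(\phi)=\sum G_j\phi^j$ is defined for $\|\phi\|\le\frac12\rho$ and has norm at most $2A$. This substitution commutes with taking values.

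If $A\le\frac18\rho$, then $G$ maps the ball $\|\phi\|\le\frac14\rho$ into itself with Lipschitz constant at most $\frac29$. Iteration from $0$ then converges to a fixed point, which has real coefficients if all the $G_j$ do.

\subsection{Summation of the expansion}

\begin{proposition}\label{pr:large}
There are $\Lambda$ and $C$, depending only on $\omega$, such that the series \eqref{eq:ser} belong to $\cA$ for all real $\xi_0$ and $0\le\mu\le\frac12$, and
\begin{equation}\label{eq:norm}
\|y-y_0-y_1/n\|\le C,\qquad\|\xi-\xi_0-\xi_1/n\|\le C .
\end{equation}
For $n\ge\Lambda$ their values solve \eqref{eq:inv}. As elements of $\cA$, they depend holomorphically on $\xi_0$ near each real point.
\end{proposition}

\begin{proof}
We multiply $\beta(n)=\sqrt{n/(2\pi)}\int_{\mathbb R}e^{-nu^2/2}g_e(\frac12u^2)\,du$ by $1=\sqrt{n/(2\pi)}\int_{\mathbb R}e^{-ns^2/2}\,ds$ and use the polar coordinates $u=\sqrt{2t}\cos\alpha$, $s=\sqrt{2t}\sin\alpha$. This gives
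\[
\beta=\cL\left[\frac1\pi\int_0^\pi g_e(t\cos^2\alpha)\,d\alpha\right],\qquad\|\beta-1\|=\bigO(1/\Lambda).
\]

\emph{Large values of $|\xi_0|$.} We take the branch $h$ corresponding to the sign of $\xi_0$, and put
\[
M(z)=\cL\left[\frac{h(v_0+z+t)}{h(v_0)}\right],\qquad M_0=\cL\left[(1+t/v_0)^{-1/2}\right].
\]
Equating the tail probabilities in \eqref{eq:inv} gives $e^{n(v-v_0)}=g(\xi_0)M(v-v_0)/(\beta M_0)$. We write this in the form
\begin{equation}\label{eq:out}
v=v_0+\frac{\ln g(\xi_0)+w}n,\qquad
w=G(w):=\ln M\left(\frac{\ln g(\xi_0)+w}n\right)-\ln M_0-\ln\beta .
\end{equation}
For large $v_0$, $|z|\le\sqrt{v_0}$ and $t\in\Omega$, the point $v_0+z+t$ lies in $S$ and has real part at least $\frac12v_0$. By \eqref{eq:h},
\begin{equation}\label{eq:hest}
\frac{h(v_0+z)}{h(v_0)}=1+\bigO(v_0^{-1/2}),\qquad
\frac{h'(v_0+z+t)}{h(v_0)}=\bigO\left(v_0^{-1}e^{16|t|/v_0}\right).
\end{equation}
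Thus $\|M(z)-1\|$ and $\|M_0-1\|$ are $\bigO(v_0^{-1/2})$. For $|w|<1$ the argument of $M$ in \eqref{eq:out} has norm $\bigO(\ln v_0)$, and so $\|G(w)\|=\bigO(v_0^{-1/2}+\Lambda^{-1})$. We fix $K$ such that this norm is less than $\frac1{10}$ for $|\xi_0|\ge K$ and all large $\Lambda$. Then \eqref{eq:out} has a solution $w\in\cA$ with $\|w\|\le\frac14$.

By \eqref{eq:h}, both $y_\pm'(v_0)$ and $y_\pm(v_0+z)-y_\pm(v_0)-y_\pm'(v_0)z$ are $\bigO(1)$ for $|z|\le\sqrt{v_0}$. We substitute $z=v-v_0$ and use $y_1=y'_\pm(v_0)\ln g(\xi_0)$. This gives the first bound in \eqref{eq:norm}. The second follows in the same way, with $\pm\sqrt{2v}$ in place of $y_\pm(v)$.

\emph{The interval $|\xi_0|\le K$.} As in \cite[\S2]{GST20}, we write
\[
P_n(y)=\tfrac12\erfc\left(-\xi\sqrt{n/2}\right)-\frac{e^{-nv}B_n(\xi)}{\sqrt{2\pi n}\,\beta(n)},\qquad
B_n(\xi)=ne^{nv}\int_\xi^\infty e^{-\frac12nu^2}\bigl(g(u)-\beta(n)\bigr)du .
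\]
We claim that
\begin{equation}\label{eq:B}
B_n(\xi)=\cL\left[g_o(v+t)+\frac\xi{2\pi}\int_0^\pi\frac{g_e(v+t)-g_e(t\cos^2\alpha)}{v+t\sin^2\alpha}\,d\alpha\right].
\end{equation}
Let $\xi>0$. In the integral containing $g$ we substitute $\frac12u^2=v+t$ and use
\[
\frac1{\sqrt{2(v+t)}}=\frac\xi{2\pi}\int_0^\pi\frac{d\alpha}{v+t\sin^2\alpha}.
\]
In the integral containing $\beta$ we use the formula \cite[7.7.1]{DLMF}
\[
ne^{nv}\int_\xi^\infty e^{-\frac12nu^2}du=\sqrt{\frac n{2\pi}}\int_{\mathbb R}\frac{\xi\,e^{-\frac12ns^2}}{\xi^2+s^2}\,ds
\]
and the same polar coordinates as before. This proves \eqref{eq:B} for $\xi>0$.

The quotient in \eqref{eq:B} is the mean of $g_e'$ over the segment from $t\cos^2\alpha$ to $v+t$. By convexity, the bracket is holomorphic for $t\in\Omega$ and $\xi$ in a fixed complex neighbourhood of $[-K,K]$, with $t$-derivative $\bigO(1+|t|)$. Hence \eqref{eq:B} holds in that neighbourhood, where $B_n$ is a holomorphic $\cA$-valued function and
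\[
\|B_n(\xi)-(g(\xi)-1)/\xi\|=\bigO(1/\Lambda).
\]

With $\xi=\xi_0+z/n$, equation \eqref{eq:inv} becomes
\[
\Psi(z):=\int_0^z\exp\left(\xi_0s+\frac{zs-\frac12s^2}n\right)ds-\frac{B_n(\xi_0+z/n)}{\beta}=0 .
\]
For $|z-\xi_1|\le1$ we have $\Psi(z)=(e^{\xi_0z}-g(\xi_0))/\xi_0+\bigO(1/\Lambda)$ in norm, with the limiting value at $\xi_0=0$. The main term vanishes at $z=\xi_1$, where its derivative is $g(\xi_0)$, which is bounded away from $0$. Therefore $w-\Psi(\xi_1+w)/g(\xi_0)$ has norm $\bigO(\rho^2+1/\Lambda)$ for $|w|<\rho\le1$. Choosing first $\rho$ and then $\Lambda$, we make this less than $\frac1{10}\rho$. The fixed point $w$ gives $\xi=\xi_0+(\xi_1+w)/n$ and $y=Y(\xi)$, which satisfy \eqref{eq:norm}.

In both ranges the values for $n\ge\Lambda$ are real, so they give the unique real solution of \eqref{eq:inv}. The estimates persist for complex $\xi_0$ near a given real point, where the iteration converges uniformly. Hence the solution is holomorphic in $\xi_0$, and its expansion may be differentiated and substituted in \eqref{eq:ode}. This identifies it with \eqref{eq:ser}.
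\end{proof}

\subsection{Divergence of the expansion}\label{sec:div}

\begin{proof}[Proof of Theorem~\ref{th:div}]
By Proposition~\ref{pr:large}, $\hat y$ and $\hat\xi$ have radius of convergence at least $\pi$. Suppose that one of the radii is larger. We use the algebra $\cA$ of a rectangle $|\Re t|<\epsilon$, $|\Im t|<\pi+\epsilon$, with $\epsilon<\frac12v_0$ small and $\Lambda$ large. The series $v=V(y)=\frac12\xi^2$ belongs to it. After decreasing $\epsilon$, so does $n(v-v_0)$, because multiplication by $n$ differentiates the Borel transform.

Since $h$ is holomorphic in the right half-plane, $M_0$ and $M(z)$, $|z|<\frac14v_0$, also belong to this algebra. As $\Lambda\to\infty$, the norms of $v-v_0$, $M_0-1$ and $M(v-v_0)-1$ tend to $0$. Now the equation leading to \eqref{eq:out} holds for every $\xi_0\neq0$ when $n$ is large. By Watson's lemma it gives the identity of formal series
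\[
\ln\beta=\ln g(\xi_0)-n(v-v_0)+\ln M(v-v_0)-\ln M_0 .
\]
Thus the Borel transform of $\ln\beta$ is holomorphic at $t=\pi i$. By Binet's formula, however, this transform is
\[
\frac1{2t}\left(\coth t+\coth\frac{\mu t}{1-\mu}-\coth\mu t\right),
\]
or $(\coth t-1/t)/(2t)$ if $\mu=0$. It has a pole at $\pi i$, which is a contradiction.
\end{proof}

\section{Inversion when $n$ is not large}\label{sec:all}

\subsection{Inversion by using the tail series}

For $\Re a>0$ and $\Re b>0$, the equation $I_X(a,b)=W^a$ can be written near $X=0$ as
\begin{equation}\label{eq:X}
X\,{}_2F_1(a,1-b;a+1;X)^{1/a}=\kappa W,\qquad\kappa=\bigl(aB(a,b)\bigr)^{1/a},
\end{equation}
where $\ln(aB(a,b))$ is real for real parameters. This defines a power series $X_{a,b}(W)=\kappa W+\cdots$, whose coefficients are holomorphic in $(a,b)$.

\begin{theorem}\label{th:univ}
If $\Re a>0$ and $\Re b\ge\frac12$, the series $X_{a,b}(W)$ converges for $|W|<1$. Its sum is univalent and omits the value $1$.
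\end{theorem}

For real parameters this is a statement about Schwarz--Christoffel maps. For complex parameters we extend $W^a$ beyond the disc by an explicit non-holomorphic formula, and show that the extension is an incomplete beta function in a suitable coordinate. The extension is in the spirit of Becker \cite{B72}. The relation between surfaces glued by affine maps and Schwarz--Christoffel integrals with complex exponents is described in \cite{CT}.

We use the theorem of Ahlfors and Bers \cite{AB60}. A Beltrami coefficient on $\mathbb C$ with supremum norm less than $1$ belongs to a unique quasiconformal homeomorphism of $\mathbb C$ taking two given points to $0$ and $1$. If the coefficient depends holomorphically on parameters, so does the homeomorphism.

\begin{proof}
The set $\Re a>0$, $\Re b>\frac12$ is covered by the following convex domains. On each of them we define functions $q(\tau)$, $0\le\tau\le2\pi$, and $\varphi(\rho)$, $\rho\ge0$.

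\begin{description}
\item[Case A:] $\Re a>1-b_0$ and $\Re b>b_0$, for a fixed $b_0\in(\frac12,1]$. We put
\[
q(\tau)=e^{i(b_0-1)(\tau-\pi)},\qquad\varphi(\rho)=e^\rho-1 .
\]
\item[Case B:] $0<\Re a<\frac12$ and $\frac12<\Re b<1$. We put $b_0=b$, $\gamma=a(\cot\pi a+\cot\pi b)$ and
\[
q(\tau)=\frac{e^{-ia(\tau-\pi)}-\cos\pi a}{\sin\pi a}-\cot\pi b,\qquad\varphi(\rho)=\int_0^\rho e^{-\gamma s}\,ds .
\]
\end{description}
In both cases, with principal logarithms,
\begin{equation}\label{eq:q}
\Re q(\tau)>0,\qquad\ln q(2\pi)-\ln q(0)=2\pi i(b_0-1).
\end{equation}
This is clear in Case A. In Case B we have $\Re\cot\pi b<0$. The real part of the fraction in $q$ vanishes at $\tau=0$ and $\tau=2\pi$. Its derivative is a nonzero multiple of $e^{\tau\Im a}\cos(\tau\Re a+\alpha)$ for some real $\alpha$, and so has at most one zero in $[0,2\pi]$. By Rolle's theorem this real part has no zero in $(0,2\pi)$. It is positive for real $a$, and hence for all $a$ by continuity. Finally, $q(0)=e^{-i\pi(b-1)}/\sin\pi b$ and $q(2\pi)=e^{i\pi(b-1)}/\sin\pi b$. This proves \eqref{eq:q}.

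\emph{The extension.} For $W=e^{\rho+i\tau}$, $0\le\tau\le2\pi$, let
\[
f=\begin{cases}W^a,&\rho\le0,\\ e^{ia\tau}\bigl(1+a\,q(\tau)\varphi(\rho)\bigr),&\rho\ge0.\end{cases}
\]
In Case B let $\Sigma$ be the $W$-plane. In Case A let $\Sigma$ be the Riemann surface of $\sqrt{W-1}$, which is also conformally a plane. Its two sheets are joined along $[1,\infty)$. On the first sheet $f$ is as above, and on the second we put
\[
f=e^{2\pi ia}\left(1+a\,q(2\pi)\,|W-1|\,e^{i(b-b_0)s}\right),\qquad s=\arg(W-1)\in[0,2\pi].
\]
The function $f$ is continuous across the unit circle. Along $(0,1)$, and along each copy of $(1,\infty)$, its two boundary values are related by a fixed invertible complex affine map.

For $\rho\ge0$ we have $f_\rho\ne0$. In the coordinate $\rho+i\tau$ the Beltrami coefficient of $f$ is $(1-J)/(1+J)$, where
\[
J=\frac{f_\tau}{if_\rho}=\frac{1+(aq-iq')\varphi}{q\varphi'}=
\begin{cases}e^{-\rho}/q+(1-e^{-\rho})(a+b_0-1)&\text{in Case A},\\ 1/q&\text{in Case B}.\end{cases}
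\]
On the second sheet, in the coordinate $\ln(W-1)$, we find $J=b-b_0$. So $J$ stays in a compact subset of $\Re J>0$, locally uniformly in $(a,b)$, and it is holomorphic in $(a,b)$.

Let $X:\Sigma\to\mathbb C$ be the quasiconformal homeomorphism with the same Beltrami coefficient as $f$, and with $X=0$ at $W=0$ (on the first sheet) and $X=1$ at $W=1$. In the unit disc $X$ is holomorphic and univalent, and omits $1$. It remains to identify it with $X_{a,b}$. By continuity we may assume that $a+b\notin\mathbb Z$.

\emph{Identification.} Away from $X=0,1$, the pieces of $f$ have positive Jacobian up to the smooth arcs that separate them. After the affine adjustments they therefore join to form local quasiconformal homeomorphisms. As a function of $X$, $f$ is then locally conformal and its branches differ by affine maps. Hence $f''/f'$ is single-valued and holomorphic for $X\ne0,1$.

At $X=0$ we have $f=W^a$, so that $f''/f'=(a-1)/X+\bigO(1)$.

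Next we continue $f$ once in the positive direction around $W=1$, along a small circle, starting from $\tau=0$. On the first sheet $(f-1)/a$ is successively asymptotic to
\[
i\tau+\rho q(0),\qquad W-1,\qquad i(\tau-2\pi)+\rho q(2\pi).
\]
It starts at $q(0)\varphi$ and ends at $q(2\pi)\varphi$. Its argument goes from $\arg q(0)$ through $\frac12\pi$ and $\frac32\pi$ to $2\pi+\arg q(2\pi)$. By \eqref{eq:q}, $\ln(f-1)$ increases by $2\pi ib_0$. The second sheet, if present, adds $2\pi i(b-b_0)$. Thus $(f-1)^{1/b}$ is single-valued, tends to $0$ and has winding number one. It has a simple zero at $X=1$, and so $f''/f'=(b-1)/(X-1)+\bigO(1)$.

The monodromy along a large circle is affine with multiplier $e^{2\pi i(a+b)}\ne1$. If $f_*$ is its fixed point, $(f-f_*)X^{-a-b}$ is single-valued near $\infty$. On the cut surface $f$ grows at most like a power of $|W|$. Moreover, $\ln X=\bigO(\ln|W|)$ and $\ln|W|=\bigO(\ln|X|)$ there, because quasiconformal homeomorphisms of the plane are quasisymmetric \cite[Chapter~3]{AIM}. So $(f-f_*)X^{-a-b}$ has polynomial growth and is meromorphic at $\infty$. It follows that $f''/f'=\bigO(1/X)$.

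By Liouville's theorem, $f'$ is a constant multiple of $X^{a-1}(1-X)^{b-1}$. Integrating from $0$, we obtain \eqref{eq:X} with $X'(0)$ in place of $\kappa$. For real $(a,b)$ the Beltrami coefficient is symmetric under conjugation on each sheet. Then $X$ maps $[0,1]$ onto itself, and letting $W\to1$ gives $X'(0)=\kappa$. Both sides are holomorphic in $(a,b)$, so this equality holds throughout each parameter domain.

The case $\Re b=\frac12$ follows from the compactness of the class of normalized univalent functions and from Hurwitz's theorem.
\end{proof}

\begin{remark}
For $a=1$ we have $X=1-(1-W)^{1/b}$. When $\Re b>0$, this function is univalent exactly for $\Re b\ge\frac12$, as shown by Royster \cite{R65}. The constant $\frac12$ is therefore best possible.
\end{remark}

Student's distribution lies on this boundary. For $p<\frac12$ we have $2p=I_X(\frac12n,\frac12)$ with $X=n/(n+x^2)$. The tail series of \cite[\S3.3]{GST20} (see also \cite{H70}) is
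\begin{equation}\label{eq:eta}
\eta=\frac n{x^2}=\sum_{k=1}^\infty\eta_k\delta^k,\qquad\delta=\kappa W,\quad W=(2p)^{2/n},
\end{equation}
where $\kappa$ is taken at $(a,b)=(\frac12n,\frac12)$.

\begin{corollary}
For every $n>0$ the series \eqref{eq:eta} converges in the whole range $0<p<\frac12$, and
\[
|\eta_k|\le k\,\kappa^{1-k},\qquad
\frac1\eta\left|\eta-\sum_{k=1}^N\eta_k\delta^k\right|\le(N+1)\left(\frac{1+W}{1-W}\right)^2W^N .
\]
\end{corollary}

\begin{proof}
The function $\eta/\kappa=\kappa^{-1}X/(1-X)=W+\cdots$ is univalent in the unit disc. By de Branges' theorem \cite{dB85}, its $k$th coefficient has modulus at most $k$. By Koebe's growth theorem \cite[Chapter~2]{D83}, $\eta/\kappa\ge W/(1+W)^2$. It remains to use $\sum_{k>N}kW^k\le(N+1)W^{N+1}/(1-W)^2$.
\end{proof}

\begin{remark}
Differentiating $I_X(\frac12n,\frac12)=W^{n/2}$ twice leads to the recursion
\[
\eta_1=1,\qquad(k-1)\eta_k=\sum_{j=1}^{k-1}\left(1-\frac{k-j}{n+2j}\right)\eta_j\eta_{k-j}.
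\]
It reproduces $\eta_2$ and $\eta_3$ of \cite{GST20}, and gives
\[
\eta_4=\frac{(n+1)(3n^4+32n^3+102n^2+106n+36)}{3(n+2)^3(n+4)(n+6)}.
\]
This corrects the expression for $\eta_4$ printed there. For $n=1$ it equals $\frac{62}{315}$, in agreement with $\eta=\tan^2\sqrt\delta$.
\end{remark}

\subsection{Inversion for complex values of $n$}

In the uniform expansion it is $\xi_0$ that is fixed, so $p$ becomes complex together with $n$. We need to know that $W$ remains in the unit disc. For $n>0$ we have $\min(p,1-p)=e^{-n\zeta}$, where
\begin{equation}\label{eq:zeta}
\zeta=\frac{\ln2}n+\int_0^{|\xi_0|}\frac{du}{\ell(u)},\qquad
\ell(u)=ne^{\frac12nu^2}\int_u^\infty e^{-\frac12ns^2}ds=\frac1u-\int_0^\infty\frac{e^{-nt}\,dt}{(u^2+2t)^{3/2}} .
\end{equation}
For $\Re n>0$ and $u>0$ the last integral has modulus less than $1/u$, and $\ell(0)=\sqrt{\pi n/2}$. Hence $\Re\ell(u)>0$. It follows that $\zeta$ is holomorphic for $\Re n>0$, and that $\Re\zeta$ is positive and strictly increasing in $|\xi_0|$.

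\begin{proposition}\label{pr:cont}
For every $R\ge2$ there is a $\sigma\in(0,1)$ such that $y-y_0-y_1/n$ continues holomorphically to a neighbourhood of
\[
Q_\sigma=\{n:\Re n\ge\sigma,\ |n|\le R\}
\]
and is bounded on $Q_\sigma$, uniformly for $\xi_0\in\mathbb R$ and $0\le\mu\le\frac12$. For $\mu=\frac12$ this holds for every $\sigma\in(0,1)$, and also for $\xi-\xi_0-\xi_1/n$.
\end{proposition}

\begin{proof}
\emph{Large values of $|\xi_0|$.} Fix any $\sigma_0\in(0,1)$ and let $D=\{n:\Re n>\sigma_0,\ |n|<R+1\}$. For $n\in D$ we read \eqref{eq:out} as a scalar equation. By \eqref{eq:hest},
\[
G(w)=-\ln\beta(n)+\bigO(v_0^{-1/2})\qquad\text{for }|w+\ln\beta(n)|\le1 .
\]
By Rouch\'e's theorem there is a $K_1$ such that, for $|\xi_0|\ge K_1$, the equation has exactly one solution in this disc. This solution is bounded, holomorphic in $n$, continuous in $\mu$, and real for real $n$. The Taylor estimate used for \eqref{eq:norm} gives the required bounds on $D$, for both $y$ and $\xi$.

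\emph{Reduction to an initial value problem.} For real $n$, \eqref{eq:ode} gives the system
\begin{equation}\label{eq:sys}
\frac{dy}{d\xi_0}=Y'(0)\beta(n)e^{n(v-\frac12\xi_0^2)},\qquad
\frac{dv}{d\xi_0}=\frac12\left(e^{(1-\mu)y-2\mu v}-1\right)\frac{dy}{d\xi_0}.
\end{equation}
The right-hand sides are entire in $(y,v)$. For $n\in D$ we integrate it from $\xi_0=\pm K_1$ towards $0$, with the initial values just found. The pairs $(n,\mu)$ for which both solutions exist up to and including $\xi_0=0$ form a relatively open subset of $D\times[0,\frac12]$. On this subset the solutions are jointly continuous, and holomorphic in $n$.

We show that the subset contains $Q_1\times[0,\frac12]$. By compactness it then contains $Q_\sigma\times[0,\frac12]$ for some $\sigma<1$, and the solutions are bounded there.

\emph{The case $n\in Q_1$, $\mu>0$.} Here $\Re a\ge\frac12$ and $\Re b\ge\frac12$. For real $n$, \eqref{eq:I} gives
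\[
\mu\lambda=X_{a,b}\left(e^{-2\zeta}\right)\quad(\xi_0\le0),\qquad
1-\mu\lambda=X_{b,a}\left(e^{-2\mu\zeta/(1-\mu)}\right)\quad(\xi_0\ge0).
\]
By Theorem~\ref{th:univ}, either formula defines $\ln\lambda$ and $\ln(1-\mu\lambda)$ as holomorphic functions of $\zeta$ in $\Re\zeta>0$, for every $n\in Q_1$. The same is true of $y$ and $v$, which are affine functions of these logarithms. By the compactness of the normalized univalent functions, they are continuous in $n\in Q_1$ and holomorphic in its interior.

We now insert \eqref{eq:zeta}. By the identity theorem the resulting functions solve \eqref{eq:sys}, and for $|\xi_0|\ge K_1$ they agree with the solution found in the first step. So the solutions reach $\xi_0=0$.

\emph{The case $n\in Q_1$, $\mu=0$.} For $\mu>0$, each of the two functions $y(\zeta)$ just defined is univalent. Indeed, equal values of $y$ give equal values of $X$, and hence of $W$. Since $y$ is a nonzero multiple of $\zeta$ plus a single-valued function of $W$, the values of $\zeta$ are equal as well.

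The points $\zeta$ belonging to $|\xi_0|=K_1$ and $|\xi_0|=K_1+1$ are distinct and do not depend on $\mu$. By the first step, the values of $y$ at these points stay bounded as $\mu\to0$. Koebe's growth theorem then bounds first the derivative at one of the points, and next $y$ itself on compact subsets of $\Re\zeta>0$. So $y$ is bounded for $|\xi_0|\le K_1$ as $\mu\to0$. The solution of \eqref{eq:sys} for $\mu=0$ is the limit of these solutions wherever it exists. Thus $y$ and $v=\frac12(e^y-1-y)$ remain bounded, and the solution reaches $\xi_0=0$.

\emph{Student's distribution.} For $\mu=\frac12$ and $\xi_0\ne0$ we also have
\[
e^{-\xi^2}=\frac1{\cosh^2\frac12y}=X_{n/2,\,1/2}(W),\qquad W=\exp\left(-2\int_0^{|\xi_0|}\frac{du}{\ell(u)}\right).
\]
For all $\Re n>0$ we have $0<|W|<1$, so $X\ne0,1$ by Theorem~\ref{th:univ}. By the monodromy theorem, $\xi$ and $y$ continue to $\Re n>0$, continuously in $\xi_0\neq0$. They are therefore bounded for $n\in D$ and $\epsilon\le|\xi_0|\le K_1$, for any $\epsilon>0$. For $|\xi_0|\le\epsilon$, with $\epsilon$ small, we use the local solution of \eqref{eq:sys} with $y=v=0$ at $\xi_0=0$. Since $\sigma_0$ was arbitrary, the proof is complete.
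\end{proof}

\subsection{Inversion by using the uniform expansion}\label{sec:proof}

We now combine the two propositions. The passage from a Borel sum to a factorial series is classical, and goes back to Watson, Nevanlinna and N\"orlund; see \cite{DR07}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that $\omega\ge3$. Let $r=y-y_0-y_1/n$. We take $\Lambda$ from Proposition~\ref{pr:large}, put $R_0=(\Lambda+2)/\sin\theta$, and take $\sigma$ from Proposition~\ref{pr:cont} with $R=R_0+1$.

By \eqref{eq:point}, the Laplace integral of $\hat r$ can be rotated to the rays $\arg t=\mp\theta$. This continues $r(n)$ to the half-planes $\Re(ne^{\mp i\theta})>\Lambda+1$, which we use for $\pm\Im n\ge0$. Let $\mathcal C$ be the contour formed by the segment from $\sigma-iR_0$ to $\sigma+iR_0$ and the rays
\[
n=\sigma\pm iR_0+se^{\pm\frac12i(\pi+\theta)},\qquad s\ge0 .
\]
The two half-planes and $Q_\sigma$ cover $\mathcal C$ and the region to its right. In that region $r(n)$ is holomorphic and $\bigO(1/|n|)$, uniformly in $\xi_0$ and $\mu$. Laplace inversion and a deformation of the contour give
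\[
\hat r(t)=\frac1{2\pi i}\int_{\mathcal C}e^{nt}r(n)\,dn,\qquad|\arg t|<\tfrac12\theta .
\]
If $|\Im t|\le\omega$ and $\Re t$ is large, then $|\arg t|\le\frac14\theta$. On $\mathcal C$ we then have
\[
|e^{nt}|\le\exp\left(\sigma\Re t+R_0\omega-s|t|\sin\tfrac14\theta\right),
\]
with $s=0$ on the segment. Using \eqref{eq:point} for bounded $t$, we obtain
\begin{equation}\label{eq:type}
|\hat r(t)|\le Ce^{\sigma\Re t}\qquad\text{when }\operatorname{dist}(t,[0,\infty))\le\omega .
\end{equation}
Both sides of \eqref{eq:borel} are thus analytic for $n>\sigma$, and they agree for $n\ge\Lambda$. The radius of convergence is at least $\pi$, since Proposition~\ref{pr:large} holds for every $\omega<\pi$. This proves (i).

After $N$ integrations by parts, the remainder in \eqref{eq:err} is $n^{-N}\int_0^\infty e^{-nt}\hat r^{(N)}(t)\,dt$. By \eqref{eq:type} and Cauchy's inequality, $|\hat r^{(N)}(t)|\le CN!\,\omega^{-N}e^{\sigma t}$ with a new constant. This proves (ii).

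For (iii) we put $z=1-e^{-t}$. Since $t^j/j!=\sum_k\stir kj z^k/k!$, we have
\begin{equation}\label{eq:z}
y_1+\hat r\bigl(-\ln(1-z)\bigr)=\sum_{k=0}^\infty\frac{d_k}{k!}z^k .
\end{equation}
In the domain $|z|<2$, $|\arg(1-z)|<\frac34\pi$, the point $t$ is within distance $3$ of $[0,\infty)$. So $\hat r$ is holomorphic there and bounded by $C|1-z|^{-\sigma}$. By the transfer theorem of Flajolet and Odlyzko \cite[Theorem~1]{FO90}, the $k$th Taylor coefficient of such a function is at most $C'k^{\sigma-1}$ for $k\ge1$, where $C'$ depends only on $C$ and $\sigma$. Also,
\[
\int_0^\infty e^{-nt}(1-e^{-t})^k\,dt=\frac{k!}{n(n+1)\cdots(n+k)}\le\int_0^\infty s^{n-1}e^{-ks}\,ds=\frac{\Gamma(n)}{k^n}.
\]
We may therefore insert \eqref{eq:z} in \eqref{eq:borel} and integrate term by term. Summing the bounds over $k>N$ gives \eqref{eq:fac}.

For $\mu=\frac12$ the same proof applies with any $\sigma\in(0,1)$, and also to $\xi-\xi_0-\xi_1/n$.
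\end{proof}

\begin{example}
We take Student's distribution with $p=0.44$, as in \cite{GST20}. The convergent method has the following steps.
\begin{enumerate}
\item Find $\xi_0$ from \eqref{eq:inv}. Here $\xi_0\sqrt n\doteq-0.15096922$.
\item Evaluate $\xi_1,\dots,\xi_N$. We use the expansions for small $\xi_0$ in \cite[\S3.4]{GST20}.
\item Form $d_0,\dots,d_{N-1}$ from \eqref{eq:dk}, with $\xi_j$ in place of $y_j$, and sum the factorial series.
\item Recover $x$ from $\xi^2=\ln(1+x^2/n)$, with $\sign x=\sign\xi$.
\end{enumerate}
The results are given in Table~\ref{tab}. For $n=10$ both series are effective. For $n=1$, where $x=\tan\pi(p-\frac12)$, the asymptotic series oscillates, while the factorial series approaches the exact value slowly.
\end{example}

\begin{table}[ht]
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{n=1}&\multicolumn{2}{c}{n=10}\\
N&\text{asymptotic}&\text{factorial}&\text{asymptotic}&\text{factorial}\\ \hline
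1&0.18864&0.18864&0.04893395&0.04893395\\
2&0.19327&0.19095&0.04894884&0.04894748\\
3&0.18735&0.19074&0.04894697&0.04894720\\
4&0.18586&0.19032&0.04894692&0.04894702\\
5&0.19324&0.19000&0.04894695&0.04894697\\
6&0.19506&0.18977&0.04894695&0.04894695\\ \hline
\text{exact}&\multicolumn{2}{c|}{0.18906}&\multicolumn{2}{c}{0.04894695}
\end{array}
\]
\caption{Approximations to $-\xi$ for $p=0.44$, using the coefficients $\xi_0,\dots,\xi_N$.}\label{tab}
\end{table}

\subsection{Inversion for fixed values of $p$}

Let $z$ be the standard normal quantile of $p$. For fixed $p$, Student's quantile has Fisher's expansion $x\sim z+\sum_{k\ge1}x_k(z)n^{-k}$, whose coefficients are polynomials \cite{FC60}. This series can be made convergent as well.

\begin{corollary}
For all $n>0$ and $0<p<1$, Fisher's expansion is Borel summable to Student's quantile, and
\[
x=z+\frac{z^3+z}{4n}+\frac{5z^5+16z^3+3z}{96\,n(n+1)}+\frac{3z^7+39z^5+81z^3-3z}{384\,n(n+1)(n+2)}+\cdots .
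\]
The coefficient of $1/(n(n+1)\cdots(n+k))$ is $\sum_j\stir kj x_{j+1}(z)$, and the series converges absolutely.
\end{corollary}

\begin{proof}
The case $p=\frac12$ is trivial, and by symmetry we may take $p<\frac12$. For $\mu=\frac12$, the element $y\in\cA$ of Proposition~\ref{pr:large} is an odd holomorphic function of $\xi_0$ near $0$. Hence $\sinh\frac12y=\xi_0T(\xi_0^2)$, where $T$ is holomorphic and $\cA$-valued. Since $\xi_0=z/\sqrt n$, we have $x=zT(z^2/n)$ for large $n$. By \S\ref{sec:alg}, this is an element of $\cA$ once $\Lambda$ is increased, depending on $z$.

On the other hand, $x^2=n(1-X)/X$ with $X=X_{n/2,\,1/2}((2p)^{2/n})$. By Theorem~\ref{th:univ} this function is holomorphic and has no zeros for $\Re n>0$. So $x$ is holomorphic there too. The proof in \S\ref{sec:proof} now applies to $x-z$, with any $\sigma\in(0,1)$.
\end{proof}

\section{Concluding remarks}

We have shown that the coefficients of Temme's asymptotic inversion determine the exact quantiles of the $\chi^2$ and $F$ distributions when all degrees of freedom are at least one, and those of Student's distribution for all $n>0$. For large $n$ the truncated series is exponentially accurate, uniformly in $p$. In the whole range of $n$ the same coefficients give a uniformly convergent series. The link between large and small $n$ is the univalence of the tail series for complex parameters.

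The error bound for the tail series is fully explicit. The constants in Theorem~\ref{th:main} come partly from compactness arguments, and numerical values for them would be needed before \eqref{eq:err} or \eqref{eq:fac} could serve as a stopping rule. We have also not determined how far below $n=1$ the results extend when $\mu<\frac12$.

\end{document}
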